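# The price of robustness in stochastic block models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large a fraction $\rho$ of adversarial edge edits weak recovery can withstand in the two-community stochastic block model with constant degree $d$ and bias $\varepsilon$. Ding, d'Orsi, Nasser and Steurer (FOCS 2021) showed that a sufficiently small $\rho$ does not move the Kesten–Stigum threshold $d=4/\varepsilon^2$. We find the limits of their theorem when $\varepsilon^2d$ is at least a large constant.

The first limit is computational. For small $\varepsilon$, the threshold for polynomial-time algorithms is $d=(16\pm o(1))/(\varepsilon-2\rho)^2$, four times the threshold for random edits. In exponential time, $16$ can be replaced by $9.32$. Adversarial edits therefore create a statistical–computational gap in a model that otherwise has none. Our algorithms are unconditional. The lower bound assumes the conjectured hardness of the equitable block model.

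The second limit is unconditional. No deterministic estimator tolerates $\rho>\varepsilon/4$, and an efficient one tolerates $\varepsilon/4-O(1/\sqrt d)$. Randomized estimators tolerate twice as much, but not with success probability close to one. So the boosting theorem of Ding et al. does not extend to the coins of the algorithm.

## 1 Introduction

The stochastic block model is the standard random graph with planted communities (see the survey [Abb18]). For a degree parameter $d$ and a bias $\varepsilon\in(0,2)$, a sample $(\mathbf x,\mathbf G)\sim\mathsf{SBM}_n(d,\varepsilon)$ is generated in two steps:

- the labels $\mathbf x_1,\dots,\mathbf x_n$ are independent uniform signs,
- given the labels, each pair $ij$ is an edge of $\mathbf G$ independently with probability $(1+\frac\varepsilon2\mathbf x_i\mathbf x_j)\frac dn$.

**Weak recovery.** The task is to compute from $\mathbf G$ a sign vector whose correlation with $\mathbf x$ stays bounded away from zero as $n$ grows. This is impossible for $d\le4/\varepsilon^2$ [MNS15]. Above this value, the Kesten–Stigum threshold, it can be done in polynomial time [Mas14, MNS18]. Unlimited computation thus gives no advantage.

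**Robustness.** Now let an adversary insert or delete a $\rho$-fraction of the edges. Building on [BMR21], Ding, d'Orsi, Nasser and Steurer [DdNS21] proved that for every $d>4/\varepsilon^2$ some $\rho>0$ can be tolerated in polynomial time. They concluded that robustness has no price in this model. They also showed that the success probability of a robust algorithm, over its input, can be boosted to $1-o(1)$. Their theorem has since been extended to node corruptions [DdHS23], to more communities [MRW24] and to optimal accuracy [HHMRS26].

In these works $\rho$ is a small constant. Far above the threshold, semidefinite programs tolerate a constant multiple of $\varepsilon$ [GV16, MMV16], and their usual analysis stops at $\varepsilon/4$. The lower bounds we know of for this adversary come from random edits (compare [DdHS23]). By deleting random edges inside the communities and inserting random edges between them, the adversary produces $\mathsf{SBM}_n(d,\varepsilon-2\rho)$. Recovery is then impossible for $d<4/(\varepsilon-2\rho)^2$.

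A price of robustness is known for monotone adversaries [MPW16], and in other estimation problems a computational price is known [DKS17]. It remained open how large $\rho$ can be in the theorem of [DdNS21], and whether the answer depends on the running time.

### 1.1 Results

Let $N_\rho(G)$ be the set of graphs obtained from $G$ by at most $\rho|E(G)|$ insertions and deletions. An algorithm $\hat x$ with output in $\{\pm1\}^n$ achieves *$\rho$-robust weak recovery* if
$$\liminf_{n\to\infty}\ \mathbb E_{(\mathbf x,\mathbf G)}\ \min_{G^\circ\in N_\rho(\mathbf G)}\ \mathbb E_{\rm coins}\ \tfrac1n|\langle\mathbf x,\hat x(G^\circ)\rangle|>0.\tag{1.1}$$
For deterministic algorithms this is the definition in [DdNS21, Section 1.1]. The formal version of their theorem [DdNS21, Corollary 5.4] allows coins, and so do we unless we say otherwise.

Our hardness assumption concerns the *equitable block model* $\mathsf{EQ}_n(a,b)$. This model picks a uniform bisection, and then a uniform graph in which every vertex has exactly $a$ neighbors on its own side and $b$ on the other.

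**Conjecture 1.1** ([BBKMW21, Conjecture 2.5], [KY24]). *Let $a+b=D\ge3$, $|a-b|<2\sqrt{D-1}$ and $\delta>0$. No randomized polynomial-time test distinguishes, with error $o(1)$, a uniform $D$-regular graph from a sample of $\mathsf{EQ}_n(a,b)$ perturbed by $\delta n$ random edge switchings.*

The discussion in [BBKMW21] concentrates on $a<b$, and we use $a>b$. For both signs, this is the two-vertex case of the conjecture of Kunisky and Yu [KY24] on random lifts of Ramanujan multigraphs. It is supported by lower bounds against the local statistics hierarchy [BBKMW21, KY24] and against low-degree polynomial threshold functions [Yu26].

Let $\mathsf P_*\approx0.7632$ be the Parisi constant, so that $16\mathsf P_*^2\approx9.319$.

**Theorem 1.2.** *For every $\eta>0$ there is $C$ such that the following holds whenever $\varepsilon\le1/C$, $d\ge C/\varepsilon^2$ and $0<\rho<\varepsilon/2$.*

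1. *If $d\ge(16+\eta)/(\varepsilon-2\rho)^2$, then $\rho$-robust weak recovery is possible in polynomial time.*
2. *If $d\le(16-\eta)/(\varepsilon-2\rho)^2$, then it is not possible in polynomial time, unless Conjecture 1.1 is false.*
3. *If $d\ge(16\mathsf P_*^2+\eta)/(\varepsilon-2\rho)^2$, then it is possible in exponential time.*

The second theorem needs no conjecture and covers every bias.

**Theorem 1.3.** *There is an absolute constant $C$ such that the following holds for all $d$, $\varepsilon\in(0,2)$ and $\rho>0$.*

1. *If $\rho>\varepsilon/4$, no deterministic algorithm achieves $\rho$-robust weak recovery, whatever its running time. Moreover, there is a random corruption $\mathbf G^\circ\in N_\rho(\mathbf G)$ such that for every randomized algorithm, every $\kappa\in(0,1]$ and all large $n$,*
$$\mathbb P\big[\,|\langle\mathbf x,\hat x(\mathbf G^\circ)\rangle|<\kappa n\,\big]\ge\kappa/2.$$
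2. *If $\rho\le\varepsilon/4-C/\sqrt d$, a deterministic polynomial-time algorithm achieves it.*
3. *If $\rho\le\varepsilon/2-C/\sqrt d$, a randomized polynomial-time algorithm achieves it.*

When parts 1 and 3 both apply, constant correlation is attainable with constant probability but not with probability $1-o(1)$.

The two theorems become sharp as $\varepsilon^2d$ grows. They do not address the best $\rho$ immediately above the Kesten–Stigum threshold, and we make no claim that $16\mathsf P_*^2$ is optimal.

### 1.2 Organization

Section 2 explains the ideas and Section 3 collects the tools. Section 4 presents the algorithms. Section 5 proves the computational lower bound, and Section 6 the lower bound at $\varepsilon/4$.

## 2 Techniques

Write $\theta=\varepsilon/2$. The *value* of a labeling $y$ in a graph with adjacency matrix $A$ is $y^{\mathsf T}Ay/n$.

**The basic semidefinite program.** The planted labeling has value about $\theta d$, and the edits change any value by at most about $\rho d$. The usual analysis, reviewed in [DdNS21, Section 2], compares the planted labeling with a competitor and pays $\rho d$ for each. This is why it stops at $\rho=\theta/2$.

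**Cancelling the push-out effect.** After the edits, the planted value is still about $(\theta-\rho)d$ or more. The constants $4$, $16\mathsf P_*^2$ and $16$ correspond to the planted values $\sqrt d$, $2\mathsf P_*\sqrt d$ and $2\sqrt d$. The last is the value of the semidefinite program on pure noise.

Under random edits, efficient recovery continues down to $\sqrt d$ because of the push-out effect that drives [DdNS21]. The fluctuations of $A\mathbf x$ around a multiple of $\mathbf x$ raise the optimum above the planted value. In the equitable model $\mathbf x$ is an exact eigenvector, and there is no push-out [BKW20, BBKMW21].

*Can the adversary afford to remove these fluctuations?* It makes about $\theta d$ edits per vertex, while the fluctuations have order $\sqrt d$. So it can spend slightly more on some vertices and slightly less on others, at almost no extra cost.

**A one-sided blowing-up lemma.** A reduction needs the edited graph to have exactly the right distribution. We show that a slightly noisy equitable graph has density at most $e^{Kn}$ with respect to an Erdős–Rényi graph, where $K$ does not depend on $d$. Marton's coupling [Mar86], which underlies the boosting in [DdNS21], would turn this into $O(\sqrt{Kd}\,n)$ additional edits. That is as large as the gap we want to establish. We instead count only the edits that go against the adversary's direction. Their expected number is at most $Kn/\theta$, which is negligible when $\theta\sqrt d\gg K$.

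**From recovery to distinguishing.** A weak estimate of the equitable bisection lets a linear program find a bounded almost-eigenvector. By a theorem of Backhausz and Szegedy, a random regular graph has no such vector.

**Matching the lower bound.** Among the solutions of the semidefinite program with value above the noise level, we take the one of least Frobenius norm. If this norm is large, the solution correlates with every other such solution, including the planted one. This is the correlation-preserving projection of [HS17].

*What if the norm is small?* Then the solution exposes a set of edges most of which were inserted, and we delete them. Deleting suspicious data in this way is familiar from [MMV12, DKKLMS16, MRW24]. What makes the deletions free here is Lemma 4.4, a bound for the uncorrupted graph whose constant does not depend on $d$.

**Why coins matter.** With $\rho>\theta/2$ the adversary can produce a geometric graph on a circle, in which all cuts along a diameter are equally plausible. Turning the diameter by $\pi$ takes $\mathbf x$ to $-\mathbf x$. Hence every output is nearly orthogonal to one of these cuts.

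## 3 Preliminaries

### 3.1 General definitions and notation

Throughout, $\theta=\varepsilon/2$ and $p=d/n$. The parameters $d,\varepsilon,\rho$ are fixed and known to the algorithms. In proofs, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ and may depend on them. We write w.h.p. for probability $1-o(1)$, and we ignore numerical precision.

We write $A_G$ for the adjacency matrix of $G$, $J$ for the all-ones matrix, and $\operatorname{dist}(F,G)=|E(F)\triangle E(G)|$. For a pair $e=ij$ we put $X_e=X_{ij}$ and $x_e=x_ix_j$. A *bisection* is a sign vector with sum zero. The law of $\mathbf G$ given $\mathbf x=x$ is $\mathsf{SBM}(x)$, and $\mathcal G(n,p)$ is the Erdős–Rényi law.

Suppose edges are independent with probabilities at most $2p$. By the Efron–Stein inequality, a function that changes by at most $L$ per edit has variance at most $L^2dn$. In particular, w.h.p.
$$\big||E(\mathbf G)|-dn/2\big|\le n^{2/3},\qquad\big|\mathbf x^{\mathsf T}A_{\mathbf G}\mathbf x-\theta dn\big|\le n^{2/3}.\tag{3.1}$$
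This holds under $\mathsf{SBM}_n(d,\varepsilon)$, and under $\mathsf{SBM}(x)$ for a bisection $x$.

We use two convex sets $\mathcal P\subseteq\mathcal E$, each with an associated constant:
$$\mathcal E=\{X\succeq0:\ X_{ii}\le1\text{ for all }i\},\qquad c_{\mathcal E}=2,$$
$$\mathcal P=\operatorname{conv}\{yy^{\mathsf T}:\ y\in\{\pm1\}^n,\ |\langle y,\mathbf 1\rangle|\le n^{2/3}\},\qquad c_{\mathcal P}=2\mathsf P_*.$$

The *hyperplane rounding* of $X\in\mathcal E$ raises the diagonal of $X$ to one and returns the signs $\boldsymbol\sigma$ of a centered Gaussian vector with that covariance. It satisfies $\mathbb E\,\boldsymbol\sigma_i\boldsymbol\sigma_j=\frac2\pi\arcsin X_{ij}$ for $i\ne j$, and $\mathbb E\,\boldsymbol\sigma\boldsymbol\sigma^{\mathsf T}\succeq\frac2\pi X$ [Nes98].

### 3.2 Results from the literature

**Fact 3.1** ([MS16], [DMS17]). *Let $\eta>0$, $d\ge d_0(\eta)$ and $\mathcal C\in\{\mathcal E,\mathcal P\}$. Then w.h.p. $\mathbf G\sim\mathcal G(n,p)$ satisfies $\langle A_{\mathbf G}-\mathbb EA_{\mathbf G},X\rangle\le(c_{\mathcal C}+\eta)\sqrt d\,n$ for all $X\in\mathcal C$.*

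For $\mathcal P$, this restates the formula $(d/4-\mathsf P_*\sqrt{d/4}+o_d(\sqrt d))n$ for the minimum bisection. The imbalance $n^{2/3}$ costs only $o(n)$, because w.h.p. all degrees are at most $\log n$.

**Fact 3.2** ([BS19]). *For $D\ge3$ and $\zeta>0$ there is $\xi>0$ such that, for large $n$, a uniform $D$-regular graph has the following property with probability at least $1-\zeta$. If $v\perp\mathbf 1$ is a unit vector and $\|Av-\mu v\|_2\le\xi$ for some $\mu$, then the empirical distribution of the entries of $\sqrt n\,v$ is within Lévy–Prokhorov distance $\zeta$ of $N(0,s^2)$ for some $s\in[0,1]$.*

**Fact 3.3** (see [Wor99], [BBK72]). *Fix $k$. For $km$ even, there are $e^{o(m)}(km/e)^{km/2}(k!)^{-m}$ $k$-regular graphs on $m$ vertices. There are $e^{o(m)}(km/e)^{km}(k!)^{-2m}$ $k$-regular bipartite graphs on $m+m$ vertices. If a function of $k$-regular multigraphs changes by $O(1)$ under an edge switching, then on a uniform $k$-regular graph with $n$ vertices it is w.h.p. within $o(n)$ of a deterministic value.*

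**Fact 3.4** ([BRS11, RT12]). *For every sum-of-squares pseudo-distribution of degree $2\ell+4$ over $y\in\{\pm1\}^n$ there is a set $S$ of at most $\ell$ coordinates with $\mathbb E_{y_S}\|\operatorname{Cov}(y\mid y_S)\|_F^2\le2n^2/\ell$.*

### 3.3 Boosting over the input

The next lemma is a variant of the boosting theorem in [DdNS21, Section 5.2]. Given an algorithm $\hat x$, let $\tilde x$ be the algorithm that permutes the vertices at random, runs $\hat x$, and undoes the permutation. Call a pair $(x,G)$ *$\kappa$-good for $\hat x$* if
$$\mathbb E_{\rm coins}|\langle x,\hat x(F)\rangle|\ge\kappa n\quad\text{for all }F\text{ with }\operatorname{dist}(F,G)\le\rho dn/2-n^{3/4}.$$

**Lemma 3.5.** *If $\hat x$ achieves $\rho$-robust weak recovery, there is $\kappa>0$ such that:*

1. *w.h.p. $(\mathbf x,\mathbf G)\sim\mathsf{SBM}_n(d,\varepsilon)$ is $\kappa$-good for $\hat x$;*
2. *for every bisection $x$, w.h.p. over $\mathbf G\sim\mathsf{SBM}(x)$, the pair $(x,\mathbf G)$ is $\kappa$-good for $\tilde x$.*

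*Proof.* Choose $\kappa$ so that the limit in (1.1) exceeds $4\kappa$. Let $\mathcal S$ be the set of pairs that satisfy (3.1) and for which the minimum in (1.1) is at least $2\kappa$. For large $n$, it has probability at least $\kappa$. Let $Z(x,G)$ be the least number of label flips plus edge edits that takes $(x,G)$ into $\mathcal S$. By the triangle inequality, a pair with $Z\le n^{2/3}$ is $\frac32\kappa$-good for $\hat x$.

We have $\operatorname{Var}(Z\mid\mathbf x)\le dn$. Flipping one label changes $n-1$ edge probabilities by at most $2p$ each, so it changes $f(x)=\mathbb E[Z\mid\mathbf x=x]$ by at most $1+2d$. Hence $\operatorname{Var}Z=O(n)$. Since $\mathbb P[Z=0]\ge\kappa$, Chebyshev's inequality gives $\mathbb EZ=O(\sqrt n)$. Markov's inequality proves part 1.

A uniform bisection can be coupled with $\mathbf x$ at expected Hamming distance $O(\sqrt n)$. So $f$ has mean $O(\sqrt n)$ on bisections too. Thus, for a fixed bisection $x$, w.h.p. over $\mathbf G$, a $1-o(1)$ fraction of the permutations $\pi$ satisfy $Z(\pi x,\pi\mathbf G)\le n^{2/3}$. Averaging over $\pi$ proves part 2. ∎

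## 4 Robust recovery by deleting edges

In this section we prove the algorithmic parts of both theorems. The main statement is the following.

**Theorem 4.1.** *Let $\eta\in(0,1]$, $d\ge d_0(\eta)$, $\varepsilon\in(0,2)$ and $\mathcal C\in\{\mathcal E,\mathcal P\}$. Suppose*
$$(\theta-\rho)\sqrt d\ \ge\ c_{\mathcal C}+\eta+100\sqrt\varepsilon .$$
*Then w.h.p., for every $G^\circ\in N_\rho(\mathbf G)$, Algorithm 4.2 achieves $\mathbb E_{\rm coins}|\langle\mathbf x,\hat x(G^\circ)\rangle|\ge n/(2d^4)$. It takes polynomial time for $\mathcal C=\mathcal E$ and exponential time for $\mathcal C=\mathcal P$.*

Since $(\varepsilon-2\rho)^2d=4(\theta-\rho)^2d$, parts 1 and 3 of Theorem 1.2 follow by taking $\eta$ and $\varepsilon$ small. Part 3 of Theorem 1.3 follows by taking $\eta=1$. There, a large $C$ forces $d\ge d_0(1)$, because $\rho>0$.

> **Algorithm 4.2.** Input: a graph $G^\circ$.
>
> Set $F=G^\circ$, $\gamma=d^{-2}$ and $T=(c_{\mathcal C}+\eta/2+100\sqrt\varepsilon)\sqrt d\,n$.
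>
> 1. Let $X$ minimize $\|X\|_F$ over $\mathcal K(F)=\{X\in\mathcal C:\langle A_F,X\rangle\ge T\}$. If $\mathcal K(F)$ is empty or $\|X\|_F>\gamma n$, go to step 3.
> 2. Find $\alpha\in(0,1]$ such that more than $600n/\alpha^2$ edges $e$ of $F$ have $|X_e|\ge\alpha$. Delete these edges from $F$ and return to step 1. If there is no such $\alpha$, abort.
> 3. Output the hyperplane rounding of $X$, or an arbitrary vector if $\mathcal K(F)$ is empty.

It suffices to try the values $\alpha=|X_e|$. Each round deletes more than $n$ edges, so there are at most $n$ rounds.

The analysis uses two properties of the uncorrupted graph, which we prove in Section 4.1.

**Lemma 4.3** (Noise level). *In the setting of Theorem 4.1, w.h.p. all $X\in\mathcal C$ satisfy*
$$\langle A_{\mathbf G}-\mathbb E[A_{\mathbf G}\mid\mathbf x],X\rangle\le(c_{\mathcal C}+\eta/4+\varepsilon)\sqrt d\,n.$$

**Lemma 4.4** (Few edges are correlated). *Let $d\ge18$. W.h.p., for all $X\in\mathcal E$ with $\|X\|_F\le\gamma n$ and all $\alpha\in(0,1]$, at most $200n/\alpha^2$ edges $e$ of $\mathbf G$ have $|X_e|\ge\alpha$.*

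Together they show that the deletions never hurt.

**Lemma 4.5.** *Suppose the conclusions of Lemmas 4.3 and 4.4 hold and $\operatorname{dist}(G^\circ,\mathbf G)\le\theta dn$. Then Algorithm 4.2 does not abort. Its final graph $F$ satisfies $\operatorname{dist}(F,\mathbf G)\le\operatorname{dist}(G^\circ,\mathbf G)$ and*
$$\langle A_F,X\rangle<T\quad\text{for all }X\in\mathcal C\text{ with }\|X\|_F\le\gamma n.\tag{4.1}$$

*Proof.* By Lemma 4.4, fewer than a third of the edges deleted in step 2 belong to $\mathbf G$. So $\operatorname{dist}(F,\mathbf G)$ never increases.

Suppose step 2 finds no $\alpha$. Then for every $\alpha$, at most $\min\{\theta dn,\,800n/\alpha^2\}$ pairs in $E(F)\triangle E(\mathbf G)$ have $|X_e|\ge\alpha$. Therefore
$$\langle A_F-A_{\mathbf G},X\rangle\le2\int_0^\infty\min\{\theta dn,\,800n/\alpha^2\}\,d\alpha=4\sqrt{800\,\theta d}\;n=80\sqrt{\varepsilon d}\,n.$$
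By Cauchy–Schwarz, $\langle\mathbb E[A_{\mathbf G}\mid\mathbf x],X\rangle\le2d\cdot\gamma n=2n/d$. Adding these bounds to Lemma 4.3 gives $\langle A_F,X\rangle<T$ for large $d_0$. This contradicts $X\in\mathcal K(F)$.

Hence the algorithm reaches step 3, and (4.1) is the condition for doing so. ∎

*Proof of Theorem 4.1.* By (3.1), Lemma 4.5 applies, and the final graph satisfies
$$\mathbf x^{\mathsf T}A_F\mathbf x\ge\mathbf x^{\mathsf T}A_{\mathbf G}\mathbf x-2\rho|E(\mathbf G)|\ge(\theta-\rho)dn-o(n)\ge T.$$
W.h.p. $\mathbf x\mathbf x^{\mathsf T}\in\mathcal P$, so $\mathbf x\mathbf x^{\mathsf T}\in\mathcal K(F)$. The final $X$ is the point of least norm in this convex set. Hence $\langle X,\mathbf x\mathbf x^{\mathsf T}\rangle\ge\|X\|_F^2>\gamma^2n^2$. Its rounding satisfies
$$\mathbb E|\langle\mathbf x,\hat x\rangle|\ge\tfrac1n\,\mathbb E\langle\mathbf x,\hat x\rangle^2\ge\tfrac2\pi\gamma^2n.\qquad∎$$

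### 4.1 Properties of the uncorrupted graph

*Proof of Lemma 4.3.* Fix $\mathbf x=x$. Let $\mathbf W=A_{\mathbf G}-\mathbb E[A_{\mathbf G}\mid x]$ and $\Phi(M)=\max_{X\in\mathcal C}\langle M,X\rangle$.

Add each missing pair $e$ to $\mathbf G$ independently with a probability $q_e=O(1/n)$, chosen so that the result $\mathbf G^+$ has law $\mathcal G(n,(1+\theta)p)$. Put $\mathbf W^+=A_{\mathbf G^+}-\mathbb EA_{\mathbf G^+}$. Then $\mathbb E[\mathbf W^+_e\mid\mathbf G]=(1-q_e)\mathbf W_e$ and $\sum_eq_e\mathbb E|\mathbf W_e|=O(1)$. Since $\Phi$ is convex, Jensen's inequality gives
$$\mathbb E\Phi(\mathbf W)\le\mathbb E\Phi(\mathbf W^+)+O(1).$$

Both $\Phi(\mathbf W)$ and $\Phi(\mathbf W^+)$ have variance $O(n)$. By Fact 3.1, w.h.p. $\Phi(\mathbf W)\le(c_{\mathcal C}+\eta/8)\sqrt{(1+\theta)d}\,n+o(n)$. The claim follows from $\sqrt{1+\theta}\le1+\varepsilon/4$. ∎

*Proof of Lemma 4.4.* For $\alpha<d^{-1/2}$ the claim follows from $|E(\mathbf G)|\le dn$. For larger $\alpha$, we first take a union bound over discrete embeddings of the vertices, and then round $X$ to such an embedding.

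For integers $1\le h\le k$ and a map $\tau:[n]\to\{\pm1\}^k$, let $P$ be the set of pairs $ij$ with $|\langle\tau_i,\tau_j\rangle|\ge h$. Given $\mathbf x$, edges are independent with probabilities at most $2p$. So $\mathbb E\,d^{|P\cap E(\mathbf G)|}\le\exp(2d^2|P|/n)$. By Markov's inequality,
$$|P\cap E(\mathbf G)|\log d\le2d^2|P|/n+kn\tag{4.2}$$
fails with probability at most $e^{-kn}$. Since $\sum_{k\ge1}k2^{kn}e^{-kn}=o(1)$, w.h.p. (4.2) holds for all $k$, $h$ and $\tau$. Fix such a graph.

Given $X$ and $\alpha\ge d^{-1/2}$, take $k=\lceil96\alpha^{-2}\log d\rceil$ and $h=\lceil\alpha k/2\rceil$. Let the $k$ coordinates of $\tau$ be independent hyperplane roundings of $X$. Then $\langle\tau_i,\tau_j\rangle$ is a sum of $k$ independent signs, whose common mean has absolute value between $\frac2\pi|X_{ij}|$ and $|X_{ij}|$. Hoeffding's inequality gives two bounds.

- If $|X_e|\ge\alpha$, then $\mathbb P[e\notin P]\le e^{-k\alpha^2/128}\le\frac12$. Here we use $\frac2\pi-\frac12>\frac18$.
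- If $|X_e|\le\alpha/4$, then $\mathbb P[e\in P]\le2e^{-k\alpha^2/32}\le2d^{-3}$.

At most $8\gamma^2n^2/\alpha^2\le8n^2d^{-3}$ pairs have $|X_e|>\alpha/4$. Hence $\mathbb E|P|\le9n^2d^{-3}$.

Let $m$ be the number of edges with $|X_e|\ge\alpha$. Averaging (4.2) over $\tau$ gives $\frac12m\log d\le18n/d+kn\le(k+1)n$. Thus $m\le200n/\alpha^2$. ∎

### 4.2 A deterministic algorithm

Property (4.1) also lets us approximately optimize over labelings in polynomial time.

*Proof of Theorem 1.3, part 2.* Take $C\ge75$ large enough to force $d\ge d_0(1)$. Run steps 1 and 2 of Algorithm 4.2 with $\mathcal C=\mathcal E$ and $\eta=1$, so that $T\le144\sqrt d\,n$. Lemmas 4.3 and 4.4 do not involve $\rho$, so w.h.p. Lemma 4.5 applies. Let $F$ be the final graph and $M=A_F-p(J-I)$.

Put $\ell=\lceil2/\gamma^2\rceil$. Compute a pseudo-distribution of degree $2\ell+4$ that maximizes the pseudo-expectation of $y^{\mathsf T}My$. Its objective value is at least $\mathbf x^{\mathsf T}M\mathbf x$.

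Let $S$ be the set from Fact 3.4 and $\Sigma=\mathbb E_{y_S}\operatorname{Cov}(y\mid y_S)$. Then $\Sigma\in\mathcal E$ and $\|\Sigma\|_F\le\gamma n$. By (4.1), $\langle M,\Sigma\rangle\le T+d$. By the law of total covariance, some conditional mean $z\in[-1,1]^n$ satisfies
$$z^{\mathsf T}Mz\ge\mathbf x^{\mathsf T}M\mathbf x-T-d.$$
We find the best conditional mean by enumerating all $S$ and $y_S$. The diagonal of $M$ is zero, so we can round its coordinates to signs one at a time without decreasing $z^{\mathsf T}Mz$. Let $\hat x$ be the result.

Put $Y=A_{\mathbf G}-p(J-I)$. Every sign vector $y$ satisfies $|y^{\mathsf T}(Y-M)y|\le2\operatorname{dist}(F,\mathbf G)\le\rho dn+o(n)$. Applying this to $\hat x$ and to $\mathbf x$ gives
$$\hat x^{\mathsf T}Y\hat x\ge(\theta-2\rho)dn-T-o(n).$$
On the other hand, $Y=(A_{\mathbf G}-\mathbb E[A_{\mathbf G}\mid\mathbf x])+\theta p(\mathbf x\mathbf x^{\mathsf T}-I)$. Lemma 4.3 gives $\hat x^{\mathsf T}Y\hat x\le4.25\sqrt d\,n+\theta p\langle\hat x,\mathbf x\rangle^2$. Therefore, w.h.p. for all $G^\circ\in N_\rho(\mathbf G)$,
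$$\frac{\langle\hat x,\mathbf x\rangle^2}{n^2}\ge1-\frac{2\rho}\theta-\frac{149}{\theta\sqrt d}\ge\frac1{\theta\sqrt d}.\qquad∎$$

## 5 The computational lower bound

Let $D=\lfloor d\rfloor$, and let $a,b$ be the integers with
$$a+b=D,\qquad2\sqrt{D-1}-2\le a-b<2\sqrt{D-1}.$$
In this section $n$ ranges over the even integers for which $\mathsf{EQ}_n(a,b)$ is defined. The following unconditional reduction implies part 2 of Theorem 1.2, because a switching consists of four edits.

**Theorem 5.1.** *There is an absolute constant $C$ such that the following holds. Let $\eta\in(0,1)$, $\varepsilon\in(0,2)$,*
$$\varepsilon^2d\ge C\eta^{-2}\log^2(2/\eta)\qquad\text{and}\qquad(\theta-\rho)\sqrt d\le2-\eta.$$
*Suppose a polynomial-time algorithm achieves $\rho$-robust weak recovery. Then there are $\delta>0$ and a randomized polynomial-time test that w.h.p. rejects a uniform $D$-regular graph, and w.h.p. accepts a sample of $\mathsf{EQ}_n(a,b)$ after any $\delta n$ edits.*

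We split the proof into three lemmas. The first says that a robust algorithm must also find bisections of high value in an Erdős–Rényi graph, except on a very rare event.

**Lemma 5.2.** *Let $\hat x$ achieve $\rho$-robust weak recovery, and let $\tilde x$ and $\kappa$ be as in Lemma 3.5. Fix $K\ge1$. For a bisection $x$, let $\mathcal B_x$ be the set of graphs $F$ such that*

- *$x^{\mathsf T}A_Fx\ge\big((\theta-\rho)d+10K/\theta\big)n$, and*
- *some $F'$ with $\operatorname{dist}(F,F')\le n/4$ has $\mathbb E_{\rm coins}|\langle x,\tilde x(F')\rangle|<\kappa n$.*

*For large $n$, the set $\mathcal B_x$ has probability at most $e^{-Kn}$ under $\mathcal G(n,p)$.*

The second lemma transfers this statement to equitable graphs. Let $R_t$ be the random map that, independently for each pair and with probability $t$, redraws that pair according to $\mathcal G(n,p)$. Let $\mathcal H_x$ be the set of graphs in which every vertex has $a$ neighbors on its own side of $x$ and $b$ on the other.

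**Lemma 5.3.** *There is an absolute constant $C_1\ge1$ such that the following holds for $d\ge C_1$, $t\in(0,\frac12]$ and large $n$. If $\mathbf H$ is uniform in $\mathcal H_x$, then the law of $R_t(\mathbf H)$ has density at most $(C_1/t)^n$ with respect to $\mathcal G(n,p)$.*

The third lemma lets us verify an estimate.

**Lemma 5.4.** *For every $\kappa\in(0,1)$ there is $\beta>0$ such that w.h.p. a uniform $D$-regular graph $\mathbf H$ satisfies $\|A_{\mathbf H}z-(a-b)z\|_1>\beta n$ for all $z\in[-1,1]^n$ with $z\perp\mathbf 1$ and $\|z\|_2\ge\kappa\sqrt n/2$.*

*Proof of Theorem 5.1.* Take $\tilde x$ and $\kappa$ from Lemma 3.5 and $\beta$ from Lemma 5.4. Put $t=\eta/8$, $K=1+\log(C_1/t)$ and $\delta=\min\{\beta/2,1/4\}$.

On input $H'$, the test draws $\mathbf F'=R_t(H')$ and runs $\tilde x$ on $\mathbf F'$ independently $n$ times. It accepts if, for one of the outputs $u$, the following linear program in $z$ is feasible:
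$$z\in[-1,1]^n,\qquad\langle z,\mathbf 1\rangle=0,\qquad\langle z,u\rangle\ge\kappa n/2,\qquad\|A_{H'}z-(a-b)z\|_1\le\beta n.$$
A feasible $z$ has $\|z\|_2\ge\kappa\sqrt n/2$. By Lemma 5.4, the test w.h.p. rejects a uniform regular graph.

Now let $\mathbf H$ be uniform in $\mathcal H_x$ and $\operatorname{dist}(\mathbf H,H')\le\delta n$. Let $\mathbf F=R_t(\mathbf H)$, drawn with the same coins as $\mathbf F'$. Then $\operatorname{dist}(\mathbf F,\mathbf F')\le n/4$. By Lemmas 5.2 and 5.3,
$$\mathbb P[\mathbf F\in\mathcal B_x]\le(C_1/t)^ne^{-Kn}=e^{-n}.$$

The quantity $x^{\mathsf T}A_{\mathbf F}x$ has mean $(1-t)(a-b)n+O(1)$ and variance $O(n)$. For large $C$ we have $\eta\sqrt d\ge16$ and $\theta\sqrt d\ge20K/\eta$. Hence
$$(1-t)(a-b)\ge(2-\tfrac\eta4)\sqrt d-3\ge(2-\tfrac\eta2)\sqrt d+1\ge(\theta-\rho)d+10K/\theta+1.$$
So w.h.p. $\mathbf F$ satisfies the first condition defining $\mathcal B_x$ and therefore violates the second. In particular, $\mathbb E_{\rm coins}|\langle x,\tilde x(\mathbf F')\rangle|\ge\kappa n$.

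Each run then gives $|\langle x,u\rangle|\ge\kappa n/2$ with probability at least $\kappa/2$, so w.h.p. some run does. Since $A_{\mathbf H}x=(a-b)x$, we have $\|A_{H'}x-(a-b)x\|_1\le2\delta n\le\beta n$. Thus $z=x$ or $z=-x$ is feasible, and the test accepts. ∎

### 5.1 A one-sided blowing-up lemma

Here we prove Lemma 5.2. Fix a bisection $x$. For graphs $F$ and $G$, let $W(F,G)$ count the edges of $F\setminus G$ inside the communities plus the edges of $G\setminus F$ between them. Going from $G$ to $F$, each of these edits increases $x^{\mathsf T}Ax$ by $2$, and each other edit decreases it by $2$. Therefore
$$\operatorname{dist}(F,G)=\tfrac12\big(x^{\mathsf T}A_Gx-x^{\mathsf T}A_Fx\big)+2W(F,G).\tag{5.1}$$

**Lemma 5.5.** *For every distribution $\nu$ on graphs there is a coupling of $\mathbf F\sim\nu$ and $\mathbf G\sim\mathsf{SBM}(x)$ with*
$$\mathbb E\,W(\mathbf F,\mathbf G)\le\mathrm{KL}\big(\nu\,\|\,\mathcal G(n,p)\big)/\theta.$$

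*Proof.* Order the pairs, and let $U_e$ be independent and uniform in $[0,1]$. Let $q_e$ be the conditional probability under $\nu$ that $e$ is an edge, given the earlier pairs of $\mathbf F$. Put $e$ in $\mathbf F$ if $U_e\le q_e$, and in $\mathbf G$ if $U_e\le(1+\theta x_e)p$. Both graphs have the required laws.

Given the past, $e$ contributes to $W$ with probability $\big(x_e(q_e-p)-\theta p\big)_+$. Write $\mathrm{kl}$ for the relative entropy between Bernoulli laws. For $|s|\le1$, its variational formula gives
$$sq_e\le\mathrm{kl}(q_e\|p)+\log\big(1+p(e^s-1)\big)\le\mathrm{kl}(q_e\|p)+p(s+s^2).$$
With $s=\theta x_e$, this says $x_e(q_e-p)-\theta p\le\mathrm{kl}(q_e\|p)/\theta$. The right-hand side is nonnegative, so it also bounds the positive part. Sum over $e$ and apply the chain rule for relative entropy. ∎

*Proof of Lemma 5.2.* Suppose $\mathcal B_x$ has probability more than $e^{-Kn}$. Let $\nu$ be $\mathcal G(n,p)$ conditioned on $\mathcal B_x$, so that $\mathrm{KL}(\nu\|\mathcal G(n,p))\le Kn$.

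Under the coupling of Lemma 5.5, $W\le2Kn/\theta$ with probability at least $\frac12$. Also, w.h.p. $(x,\mathbf G)$ satisfies (3.1) and is $\kappa$-good for $\tilde x$. Pick an outcome $(F,G)$ with all these properties. By (5.1) and $K/\theta\ge1$,
$$\operatorname{dist}(F,G)\le\frac{\rho dn}2-\frac{5Kn}\theta+\frac{4Kn}\theta+n^{2/3}\le\frac{\rho dn}2-\frac n2.$$
Every $F'$ within distance $n/4$ of $F$ is then within distance $\rho dn/2-n/4$ of $G$. Since $(x,G)$ is $\kappa$-good, every such $F'$ has $\mathbb E_{\rm coins}|\langle x,\tilde x(F')\rangle|\ge\kappa n$. This contradicts $F\in\mathcal B_x$. ∎

### 5.2 The density of a noisy equitable graph

*Proof of Lemma 5.3.* All graphs in $\mathcal H_x$ have $Dn/2$ edges, so $\mathbf H$ has the law of $\mathcal G(n,p)$ conditioned on $\mathcal H_x$. The kernel $R_t$ is reversible with respect to $\mathcal G(n,p)$. Hence the density at a graph $F$ equals
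$$\frac{\mathbb P[R_t(F)\in\mathcal H_x]}{\mathbb P_{\mathcal G(n,p)}[\mathcal H_x]}.\tag{5.2}$$

*The denominator.* Put $m=n/2$ and $\pi_\lambda(k)=e^{-\lambda}\lambda^k/k!$. By Fact 3.3, the denominator equals
$$e^{o(n)}\,\frac{(am/e)^{am}}{(a!)^{2m}}\cdot\frac{(bm/e)^{bm}}{(b!)^{2m}}\cdot\Big(\frac d{2m}\Big)^{Dm}e^{-dm}=e^{o(n)}\big[\pi_a(a)\,\pi_b(b)\,\pi_{d/2}(a)\,\pi_{d/2}(b)\big]^m.$$
Both $a$ and $b$ are within $\sqrt d+1$ of $d/2$. By Stirling's formula, each of the four factors is at least $c/\sqrt d$ for an absolute constant $c>0$. So the denominator is at least $e^{o(n)}(c^2/d)^n$.

*The numerator.* The pairs of $R_t(F)$ are independent Bernoulli variables, each with variance at least $tp/2$. A sum of independent Bernoulli variables with total variance $V$ takes any given value with probability at most $V^{-1/2}$. This follows by Fourier inversion, since its characteristic function is bounded by $e^{-2Vu^2/\pi^2}$ for $|u|\le\pi$.

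List the vertices as $u_1,v_1,\dots,u_m,v_m$, alternating between the two sides. Vertex by vertex, reveal the edges to later vertices. Given what has been revealed, membership in $\mathcal H_x$ prescribes how many later neighbors the current vertex has on each side.

For $u_j$ and $v_j$ together this gives four prescribed counts. Each is a sum over at least $m-j$ unrevealed pairs, and these sets of pairs are disjoint. So the numerator is at most
$$\prod_{j=1}^{m-1}\Big(\frac2{tp(m-j)}\Big)^2\le\Big(\frac{2e}{tp(m-1)}\Big)^{2(m-1)}=e^{o(n)}\Big(\frac{4e}{td}\Big)^n.$$

The powers of $d$ cancel in (5.2), and the lemma follows. ∎

### 5.3 Verifying an estimate

*Proof of Lemma 5.4.* Let $\Psi(H)$ be the minimum of $\|A_Hz-(a-b)z\|_1$ over the vectors $z$ in the statement. For each such $z$, the entries of $\sqrt n\,z/\|z\|_2$ lie in $[-2/\kappa,2/\kappa]$ and have mean square one.

The laws on this interval with second moment one form a weakly compact set. It is disjoint from the compact set $\{N(0,s^2):s\in[0,1]\}$. Choose $\zeta\le\frac12$ smaller than the distance between the two sets, and let $\xi$ be given by Fact 3.2. With probability at least $\frac12$, every such $z$ has
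$$\|A_{\mathbf H}z-(a-b)z\|_2>\xi\kappa\sqrt n/2.$$
The entries of this residual are at most $2D$ in absolute value. So $\Psi(\mathbf H)\ge\xi^2\kappa^2n/(8D)$ with probability at least $\frac12$.

A switching changes $\Psi$ by at most $8$. By Fact 3.3, w.h.p. $\Psi(\mathbf H)>\beta n$ for $\beta=\xi^2\kappa^2/(16D)$. ∎

## 6 The lower bound for deterministic and high-probability recovery

*Proof of Theorem 1.3, part 1.* We construct $\mathbf x$, $\mathbf G$ and $\mathbf G^\circ$ jointly. The adversary samples $\mathbf G^\circ$ from its conditional law given $(\mathbf x,\mathbf G)$.

**The construction.** Let $\psi,\phi_1,\dots,\phi_n$ be independent uniform angles, and let $U_{ij}$ be independent and uniform in $[0,1]$. Put
$$\mathbf x_i=\operatorname{sign}\cos(\phi_i-\psi),\qquad s_{ij}=\operatorname{sign}\cos(\phi_i-\phi_j).$$
The pair $ij$ is an edge of $\mathbf G$ if $U_{ij}\le(1+\theta\mathbf x_i\mathbf x_j)p$. It is an edge of $\mathbf G^\circ$ if $U_{ij}\le(1+\theta s_{ij})p$. Then $(\mathbf x,\mathbf G)\sim\mathsf{SBM}_n(d,\varepsilon)$, and $\psi$ is independent of $(\phi,\mathbf G^\circ)$.

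**The number of edits.** The angular distance $\alpha$ between $\phi_i$ and $\phi_j$ is uniform in $[0,\pi]$. Given $\alpha$, the two labels differ with probability $\alpha/\pi$. Hence
$$\mathbb P[s_{ij}\ne\mathbf x_i\mathbf x_j]=\mathbb E\min\{\alpha,\pi-\alpha\}/\pi=\tfrac14.$$
These events depend only on the independent angles $\phi_i-\psi$, so they are independent for disjoint pairs. Thus w.h.p. they occur for a $\frac14+o(1)$ fraction of the pairs. Each such pair is edited independently with probability $2\theta p$, and no other pair is edited. So w.h.p.
$$\operatorname{dist}(\mathbf G,\mathbf G^\circ)=\Big(\frac\varepsilon4+o(1)\Big)\frac{dn}2.\tag{6.1}$$
Since $\rho>\varepsilon/4$, w.h.p. $\mathbf G^\circ\in N_\rho(\mathbf G)$. Otherwise the adversary makes no edits, which changes the probabilities below by $o(1)$.

**The failure probability.** Condition on $\phi$, on $\mathbf G^\circ$ and on the output $z=\hat x(\mathbf G^\circ)$. The angle $\psi$ is still uniform, and
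$$\langle\mathbf x,z\rangle=f(\psi):=\sum_iz_i\operatorname{sign}\cos(\phi_i-\psi).$$
The step function $f$ satisfies $f(\psi+\pi)=-f(\psi)$. It jumps by $\pm2$ at the $2n$ points $\phi_i\pm\pi/2$, which are almost surely distinct. So $|f(\psi_0)|\le1$ for some $\psi_0$.

W.h.p. every arc of length $\kappa$ contains at most $\kappa n/\pi+o(n)$ jump points. In that case $|f(\psi)|\le2\kappa n/\pi+o(n)<\kappa n$ whenever $\psi$ is within $\kappa$ of $\psi_0$ or of $\psi_0+\pi$. This happens with probability $2\kappa/\pi>\kappa/2$, which proves the bound for randomized algorithms.

**Putting things together.** Suppose a deterministic $\hat x$ achieves $\rho$-robust weak recovery. By Lemma 3.5 and (6.1), there is $\kappa>0$ such that w.h.p. $|\langle\mathbf x,\hat x(\mathbf G^\circ)\rangle|\ge\kappa n$. This contradicts the bound just proved. ∎

## References

[Abb18] E. Abbe. Community detection and stochastic block models. arXiv:1703.10146.

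[BBK72] A. Békéssy, P. Békéssy, J. Komlós. Asymptotic enumeration of regular matrices. *Studia Sci. Math. Hungar.* 7, 1972.

[BBKMW21] A. Bandeira, J. Banks, D. Kunisky, C. Moore, A. Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. COLT 2021. arXiv:2008.12237.

[BKW20] A. Bandeira, D. Kunisky, A. Wein. Computational hardness of certifying bounds on constrained PCA problems. ITCS 2020.

[BMR21] J. Banks, S. Mohanty, P. Raghavendra. Local statistics, semidefinite programming, and community detection. SODA 2021.

[BRS11] B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS 2011.

[BS19] Á. Backhausz, B. Szegedy. On the almost eigenvectors of random regular graphs. *Ann. Probab.* 47, 2019.

[DdHS23] J. Ding, T. d'Orsi, Y. Hua, D. Steurer. Reaching Kesten–Stigum threshold in the stochastic block model under node corruptions. COLT 2023.

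[DdNS21] J. Ding, T. d'Orsi, R. Nasser, D. Steurer. Robust recovery for stochastic block models. FOCS 2021. arXiv:2111.08568.

[DKKLMS16] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS 2016.

[DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.

[DMS17] A. Dembo, A. Montanari, S. Sen. Extremal cuts of sparse random graphs. *Ann. Probab.* 45, 2017.

[GV16] O. Guédon, R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields* 165, 2016.

[HHMRS26] S. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman, D. Steurer. Optimal robust community detection. arXiv:2611.25157.

[HS17] S. Hopkins, D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. FOCS 2017.

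[KY24] D. Kunisky, X. Yu. Computational hardness of detecting graph lifts and certifying lift-monotone properties of random regular graphs. FOCS 2024.

[Mar86] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32, 1986.

[Mas14] L. Massoulié. Community detection thresholds and the weak Ramanujan property. STOC 2014.

[MMV12] K. Makarychev, Y. Makarychev, A. Vijayaraghavan. Approximation algorithms for semi-random partitioning problems. STOC 2012.

[MMV16] K. Makarychev, Y. Makarychev, A. Vijayaraghavan. Learning communities in the presence of errors. COLT 2016.

[MNS15] E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162, 2015.

[MNS18] E. Mossel, J. Neeman, A. Sly. A proof of the block model threshold conjecture. *Combinatorica* 38, 2018.

[MPW16] A. Moitra, W. Perry, A. Wein. How robust are reconstruction thresholds for community detection? STOC 2016.

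[MRW24] S. Mohanty, P. Raghavendra, D. Wu. Robust recovery for stochastic block models, simplified and generalized. STOC 2024.

[MS16] A. Montanari, S. Sen. Semidefinite programs on sparse random graphs and their application to community detection. STOC 2016.

[Nes98] Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.* 9, 1998.

[RT12] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.

[Wor99] N. Wormald. Models of random regular graphs. *Surveys in Combinatorics*, 1999.

[Yu26] X. Yu. Analysis of polynomial threshold functions on random regular graphs: computational complexity of detecting noisy random lifts. arXiv:2608.28539.
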